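# The Exact Price of Interpolation in Over-parametrized Cox Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Cai and Li (2025) proved that four deep survival models can approach the infimum of their training loss, and observed numerically that the test loss does not then return to its classical minimum. We determine how low the test loss of DeepSurv can go when its embedding is fixed in advance. With $n$ subjects, embedding width $u$ and training loss at most $\varepsilon=o(n)$, the smallest excess test loss over all embeddings and all last layers is
$$(1+o(1))\,\Gamma_0\,\frac{n^2\log(n/\varepsilon)}{u}.$$
The constant $\Gamma_0$ is explicit, and the formula holds at every polynomial degree of over-parametrization. We also obtain the exact asymptotics for larger training losses. The lower bound assumes nothing about the form of the embedding or the training algorithm, and a histogram construction attains it. Thus $n$ features suffice to interpolate, but a bounded test loss requires order $n^2\log n$ features. PC-Hazard, Nnet-Survival and N-MTLR have no such quadratic barrier.

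## 1 Introduction

In many learning problems the test loss rises as a model approaches interpolation and falls again as the model keeps growing (Belkin et al., 2019). The practical value of this second descent depends on how far it goes, and on how large the model must become. For the squared loss, the best possible answer over all fixed feature maps is known: the excess loss of an interpolator can vanish once the number of features is much larger than the sample size, and not before.

Liu, Cai and Li (2025) studied this phenomenon in survival analysis. They showed that DeepSurv, PC-Hazard, Nnet-Survival and N-MTLR admit interpolation, but not with bounded parameters. In their simulations, the test loss beyond the interpolation threshold stayed above the classical sweet spot. They concluded that over-parametrization is not benign for these models. Their theorems concern only the training loss, and they left open the comparison between the second descent and the sweet spot.

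The theory for the squared loss does not settle this comparison, for two reasons. First, the partial likelihood asks the network to reproduce a whole ordering, so the gaps between consecutive subjects accumulate. Second, the test loss is far from quadratic at the resulting scale. It is linear in scores that are too low and exponential in scores that are too high.

We solve the problem for DeepSurv whenever the embedding is independent of the training sample. This includes pretrained networks with a fitted last layer, random features, and networks linearized at initialization. We find the lowest second-descent curve that any such model can have, including its constant. For a fixed training tolerance, three scales appear:

- Width $n$ suffices for interpolation.
- Width of order $n^2\log n$ is necessary and sufficient for bounded excess test loss.
- Width of order $n^3\log n$ is necessary and sufficient for the parametric rate $1/n$.

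The main tool is a sharp inequality, valid for every finite-dimensional function space, that compares the values of a function on a random sample with its integral. Proofs are collected in Appendix A.

## 2 Background and related work

### 2.1 Existing results for the squared loss

*Exact interpolation.* Muthukumar et al. (2020) introduced the price of interpolation, the smallest test error among all interpolating linear predictors, and bounded it under tail assumptions on the features. Holzmüller (2021) proved an asymptotically sharp lower bound of $n/(u-n+1)$ times the noise variance for nondegenerate feature maps. Zhu and Lu (2026) obtained algorithm-independent lower bounds on the tail of the risk.

*Near-interpolation.* The closest work to ours is Ghosh and Belkin (2023). They showed that a training loss of at most a fraction $a<1$ of the noise variance forces an expected excess loss of at least $(1-\sqrt a)^2n/u$ times that variance. We ask their question for the partial likelihood, where both the order of the answer and the proof are different.

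### 2.2 Overfitting in survival models

Coolen et al. (2017), Zhang, Zhou and Ye (2022), and Massa and Coolen (2024) analyze specific Cox estimators with Gaussian covariates whose dimension is proportional to $n$. Chen, Wang and Wang (2026) emphasize that the partial likelihood can change while concordance stays fixed. These works do not bound the test loss over all embeddings and estimators.

### 2.3 Origin of the techniques

Our weight function is a regularized form of the change of density of Lewis (1978). Bourgain, Lindenstrauss and Milman (1989) and Talagrand (1990) combined this device with entropy estimates and symmetrization to embed subspaces of $L^1$. They use more sample points than dimensions, whereas we use far fewer. Interpolating by adding narrow spikes to a good predictor is also a familiar idea (Belkin, Hsu and Mitra, 2018). Our way of resolving collisions is borrowed from Bloomier filters (Chazelle et al., 2004).

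## 3 Near-interpolation and its price

Let $(x_i,T_i,\delta_i)$, $i\le n$, be independent copies of $(X,T,\delta)$, where $T$ is the observed time and $\delta$ is the event indicator. Let $\mu$ be the law of $X$, and define
$$\pi(x)=P(\delta=1\mid X=x),\qquad \bar\pi=P(\delta=1),\qquad F(t)=P(T\le t,\ \delta=1),\qquad d\nu=\pi\,d\mu .$$

**Assumption 3.1 (Cox model).** The law $\mu$ has no atoms. Given $X$, the event time has hazard $\lambda_0(t)e^{z^*(X)}$ with $z^*$ bounded, and is independent of the censoring time. Follow-up ends at time $\tau$. For some $\kappa>0$, both $P(T=\tau\mid X)$ and $\pi(X)$ are at least $\kappa$.

Censoring may depend on the covariates. The data-generating mechanism of Liu, Cai and Li satisfies this assumption.

With risk sets $\mathcal R_i=\{l:T_l\ge T_i\}$, the training loss of a score $z$ is
$$\mathcal L(z)=\sum_{i:\delta_i=1}\Big[\log\sum_{l\in\mathcal R_i}e^{z(x_l)}-z(x_i)\Big].$$
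Its infimum over all scores is almost surely zero. The test loss is the population version,
$$\mathcal L_{\rm test}(z)=E\big[\delta\{\log S_z(T)-z(X)\}\big],\qquad S_z(t)=E\big[\mathbf 1\{T\ge t\}e^{z(X)}\big],$$
taken to be $+\infty$ unless $z$ and $e^z$ are integrable. The excess test loss is $\mathcal E(z)=\mathcal L_{\rm test}(z)-\mathcal L_{\rm test}(z^*)$.

**Definition 3.2 (Price of interpolation).** An embedding of width $u$ is a measurable map $f$ from the covariate space to $\mathbb R^u$, chosen independently of the training sample. Its price at tolerance $\varepsilon>0$ is
$$\mathcal P_f(\varepsilon)=\inf\{\mathcal E(Wf+b):\ \mathcal L(Wf+b)\le\varepsilon\},\qquad \inf\emptyset=+\infty .$$

The embedding may depend on the true distribution. The price bounds the excess test loss of every training algorithm that reaches tolerance $\varepsilon$.

The function
$$\psi(s)=-\log(1-e^{-s}),\qquad s>0,$$
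converts the loss of one event into a gap between scores. It is convex, decreasing and its own inverse. Put
$$\ell=\varepsilon/n,\qquad \sigma=\psi(\ell/\bar\pi),\qquad H=n\sigma .$$
Here $\sigma$ is the gap obtained by sharing the tolerance equally among the events, and $H$ is the scale of the accumulated gaps.

**Assumption 3.3 (Regime).** As $n\to\infty$, both $u/n$ and $H$ grow faster than every power of $\log n$, and $\log u=O(\log n)$.

The condition on $H$ holds whenever $0<\varepsilon\le(1-c)\bar\pi n\log n$ for a fixed $c>0$. Since $\mathcal L(z^*)=\bar\pi n\log n+O_P(n)$, it covers every training loss below a fixed fraction of that of the true score.

**Definition 3.4 (Price function).** For a gap profile $s:[0,\bar\pi]\to(0,\infty)$, let
$$r_s(x)=E\Big[\int_0^{F(T)}s(q)\,dq\ \Big|\ X=x\Big].$$
The price function is
$$\Gamma(\ell)=\inf\Big\{\Big(E\sqrt{\pi(X)\,r_s(X)}\Big)^2:\ \int_0^{\bar\pi}\psi(s(q))\,dq\le\ell\Big\}.$$

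## 4 Theoretical analysis

### 4.1 DeepSurv

Assumptions 3.1 and 3.3 hold throughout this subsection unless stated otherwise.

**Theorem 4.1 (Lower bound for every embedding).** For every $c>0$,
$$\sup_f\ P\Big(\mathcal P_f(\varepsilon)<(1-c)\,\Gamma(\varepsilon/n)\,\frac{n^2}{u}\Big)\to0,$$
where the supremum is over all embeddings of width $u$.

**Theorem 4.2 (Attainment of the bound).** There are embeddings $f$ of width $u$, consisting of $z^*$ and indicator functions, such that
$$\mathcal P_f(\varepsilon)\le(1+o_P(1))\,\Gamma(\varepsilon/n)\,\frac{n^2}{u}.$$

We therefore call $\Gamma(\varepsilon/n)n^2/u$ the optimal price. Near interpolation it has a closed form, with constant
$$\Gamma_0=\Big(E\sqrt{\pi(X)\,E[F(T)\mid X]}\Big)^2 .$$

**Corollary 4.3 (The lowest second descent).**

1. If $\varepsilon=o(n)$, the optimal price is $(1+o(1))\,\Gamma_0\,n^2\log(n/\varepsilon)/u$.
2. If $\varepsilon\ge n$, it is of order $(n^2/u)\,e^{-\varepsilon/(\bar\pi n)}$.
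3. If $\varepsilon$ is fixed and $u=o(n^2\log n)$, then $\mathcal P_f(\varepsilon)\to\infty$ in probability for every sequence of embeddings. This part does not need Assumption 3.3.

Part 2 describes the approach to interpolation. The price is exponential in the training loss gained per event over the true score.

The proof of Theorem 4.1 rests on three lemmas. The first describes the test loss. Write $\phi(t)=e^t-1-t$, and let $g_+$ and $g_-$ be the positive and negative parts of $g$.

**Lemma 4.4 (Shape of the test loss).** Let $g=z-z^*$. Then $\mathcal E(z)\le\int\phi(g)\,d\nu$. There are also constants $A\ge1$ and $C$, depending only on the data distribution, such that $\int e^g\,d\mu=1$ implies
$$\int(g_--A)_+\,d\nu\le\mathcal E(z),\qquad \int\phi(g)\,d\mu\le C\,\mathcal E(z).$$

The second lemma refines the margin bound of Liu, Cai and Li by adding up the gaps. Almost surely, no event time is tied with another observed time. Rank the $K$ events by time. Let $l_k$ be the term of $\mathcal L(z)$ belonging to the $k$-th event, and let $e^{M_k}$ be the sum of $e^{z(x_i)}$ over its risk set. Let $N_i$ be the number of events strictly before $T_i$.

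**Lemma 4.5 (Accumulation of margins).** The sequence $M_k$ is nonincreasing, and for $1\le k\le N_i$,
$$z(x_i)\le M_k-\sum_{k'=k}^{N_i}\psi(l_{k'}).$$

The third lemma is the main step. A function with small test loss cannot be substantially raised on the training sample. It can be lowered there, but no more cheaply than by a histogram whose cell at $x$ has $\nu$-mass $1/(Uw(x))$.

**Lemma 4.6 (Depth budget under a fixed embedding).** Let $\eta=(\log n)^{-2}$ and $U=u+2$, and fix $A\ge1$ and $B>0$. For a linear space $V\subset L^1(\mu)$ of dimension at most $U$, put
$$\mathcal G=\Big\{g\in V:\ \int e^g\,d\mu=1,\ \ \int\phi(g)\,d\mu\le\frac{BnH}{U}\Big\}.$$
There is a nonrandom function $w\ge\eta$ with $\int w\,d\nu\le1+2\eta$ for which the following holds. With probability tending to one, uniformly in $V$, every $g\in\mathcal G$ satisfies
$$\sum_{i}\frac{g_+(x_i)}{w(x_i)}\le\eta^3nH,\tag{1}$$
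$$\sum_{i}\frac{\min\{g_-(x_i),\,H/\eta\}}{w(x_i)}\le U\int(g_--A)_+\,d\nu+\eta nH.\tag{2}$$

These lemmas explain the form of $\Gamma$. By (1), the accumulated gaps must extend downward from the true score. A subject at $x$ is then lowered by $nr_s(x)$ on average. By (2), the total cost is at least about $(n^2/u)E[r_s/w]$. Minimizing over $w$ subject to $E[\pi w]=1$ gives $(n^2/u)(E\sqrt{\pi r_s})^2$.

### 4.2 PC-Hazard, Nnet-Survival and N-MTLR

In the other three models each subject contributes a separate loss term, so margins do not accumulate. We use the losses as written by Liu, Cai and Li, on a fixed grid of $m$ intervals. The test loss is the expected loss of one new subject.

**Proposition 4.7 (Absence of a quadratic barrier).** Suppose that $\mu$ has no atoms and that the event time has a bounded density. For N-MTLR, suppose that no subject is censored in the last interval, since otherwise the loss is infinite. Let $z^\circ$ be any bounded logit function, let $\varepsilon\le1$, and let $u\ge n\log^2n$.

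For each of the three models there is an embedding of width $u$ such that, with probability tending to one, some last layer has training loss within $\varepsilon$ of the infimum and test loss exceeding that of $z^\circ$ by at most
$$O_P\big(n\log n\,\log(n/\varepsilon)/u\big).$$

### 4.3 Discussion

*Comparison with the sweet spot.* Fix $\varepsilon$ and let $u\sim t\,n^2\log n$. The optimal price of DeepSurv converges to $\Gamma_0/t$. For $t<\Gamma_0/\mathcal E(0)$, every fit with training loss at most $\varepsilon$ is therefore worse than ignoring the covariates. Matching a sweet spot with excess loss of order $1/n$ requires width of order $n^3\log n$.

*Dependence on the loss.* For fixed $\varepsilon$ and $n\log^2n\ll u\ll n^2\log n$, the three interval models can nearly interpolate at vanishing cost. The test loss of every near-interpolating DeepSurv model diverges in the same range.

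*Scope.* The independence of the embedding cannot be dropped. A single data-dependent feature that equals $z^*$ away from the training points can have price zero. Our theorems therefore do not directly cover the fully trained networks simulated by Liu, Cai and Li.

The lower bound also has no divergent-scale counterpart for concordance. The network in Theorem 4.2 equals $z^*$ outside a set of probability $O_P(n/u)$, so it ranks almost all new pairs as $z^*$ does. Finally, that network uses the true distribution. It shows that the lower bound cannot be improved, and is not proposed as an estimator.

## 5 Future work

Three questions remain. The first is the exact price when $u/n$ is bounded or polylogarithmic. The second is how far gradient-based training on common random embeddings stays above the optimal curve. The third is whether a comparable bound holds for trained embeddings under a constraint on their weights.

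## Appendix A. Proofs

Throughout, $\eta=(\log n)^{-2}$ and $n$ is large. The notation $\tilde O$ hides a fixed power of $\log n$, and no implied constant depends on the embedding. A quantity is *negligible* if it is smaller than every power of $\eta$. By Assumption 3.3, $\tilde O(H^{-1/2})$ and $\tilde O(\sqrt{n/U})$ are negligible. Also $\ell/\bar\pi=\psi(H/n)\le\log n$, so $\varepsilon\le n\log n$. We write "whp" for "with probability tending to one".

We use two standard results (Ledoux and Talagrand, 1991, Theorems 3.18 and 4.12 and Lemma 6.3).

- **Sudakov's inequality.** If $\xi$ is a standard Gaussian vector, every $a$-separated subset of a set $\mathcal B$ has log-cardinality $O\big(a^{-2}(E\sup_{\beta\in\mathcal B}\langle\xi,\beta\rangle)^2\big)$.
- **Symmetrization and contraction.** For a class of integrable functions $e$ and independent random signs $\epsilon_i$,
$$E\sup_e\sum_i|e(x_i)|\le n\sup_eE|e(X)|+4E\sup_e\Big|\sum_i\epsilon_ie(x_i)\Big|.\tag{3}$$

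Our function classes are continuously indexed by subsets of Euclidean space, so the suprema are measurable.

### A.1 Proof of Lemma 4.4 (Shape of the test loss)

We may assume that $g$ and $e^g$ are integrable. For $t\le\tau$, define the probability measure
$$\mu_t(dx)=\frac{P(T\ge t\mid X=x)\,e^{z^*(x)}}{S_{z^*}(t)}\,\mu(dx).$$
Under Assumption 3.1, $P(X\in dx,T\in dt,\delta=1)=\mu_t(dx)\,dF(t)$. Hence $\int\mu_t\,dF(t)=\nu$. Moreover, $e^{-A_0}\le d\mu_t/d\mu\le e^{A_0}$ for a constant $A_0$.

Put $c_t=\log\int e^g\,d\mu_t=\log\{S_z(t)/S_{z^*}(t)\}$. Then
$$\mathcal E(z)=\int\Big(c_t-\int g\,d\mu_t\Big)dF(t)=\iint\phi(g-c_t)\,d\mu_t\,dF(t).$$
The upper bound follows from the middle expression and $\log y\le y-1$.

Now suppose $\int e^g\,d\mu=1$, so that $|c_t|\le A_0$. Since $\phi(y)\ge(-y-1)_+$, the first lower bound holds with $A=A_0+1$. The function $c\mapsto\int\phi(g-c)\,d\mu$ is minimized at $c=0$. Therefore $\mathcal E(z)\ge\bar\pi e^{-A_0}\int\phi(g)\,d\mu$. ∎

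### A.2 Proof of Lemma 4.5 (Accumulation of margins)

The $k$-th event has score $M_k-l_k$. The sum of $e^{z(x_i)}$ over the other members of its risk set is therefore
$$e^{M_k}(1-e^{-l_k})=e^{M_k-\psi(l_k)}.$$
These members include the whole next risk set and every $i$ with $N_i=k$. Thus $M_{k+1}\le M_k-\psi(l_k)$ and $z(x_i)\le M_{N_i}-\psi(l_{N_i})$. Chaining these inequalities proves the lemma. ∎

### A.3 Proof of Lemma 4.6 (Depth budget under a fixed embedding)

**Step 1: Change of density.** Members of $V$ that vanish almost everywhere vanish outside a common null set, so we may ignore them. Let $\varphi$ be the vector of functions in a basis of $V$, and put $\Phi(y)=y-\eta\log(1+y/\eta)$. Maximize
$$\log|\det Q|-U\int\Phi(|Q\varphi|)\,d\nu$$
over invertible matrices $Q$. A maximizer exists, because $\Phi(y)\ge y/2-\eta$ and $Q\mapsto\int|Q\varphi|\,d\nu$ is a norm. Define
$$w=\eta+|Q\varphi|,\qquad v=Q\varphi/w,\qquad d\tilde\nu=w\,d\nu .$$
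Since $\Phi'(y)=y/(\eta+y)$, differentiating along $(I+tY)Q$ for arbitrary matrices $Y$ gives
$$\int vv^\top d\tilde\nu=I/U .$$
Clearly $|v|\le1$. Also $w\le2\eta+w|v|^2$, so taking the trace gives $\int w\,d\nu\le1+2\eta$. Finally, $\mu\le\tilde\nu/(\kappa\eta)$, so
$$E\langle a,v(X)\rangle^2=\tilde O(1/U)\qquad\text{uniformly over }|a|\le1.\tag{4}$$
Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\tilde\nu$.

**Step 2: Decomposition of the function.** For $g\in\mathcal G$, write
$$\tilde g=-\frac{g}{Hw}=\langle\beta,v\rangle=p+h,\qquad p=\frac{(g_--A)_+}{Hw},\qquad h=\frac{\min(-g,A)}{Hw}.$$
The map $\beta\mapsto\langle\beta,v\rangle$ multiplies norms by $U^{-1/2}$. The inequalities $(y_--A)_+\le\phi(y)$ and $\min(-y,A)^2\le2e^A\phi(y)$ give
$$\|p\|_1\le Bn/U,\qquad \|h\|_2^2=\tilde O\big(n/(HU)\big).$$
By Step 1, $\beta=\beta_p+\beta_h$, where $\beta_p=U\int pv\,d\tilde\nu$ and $\beta_h=U\int hv\,d\tilde\nu$. These vectors satisfy
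$$|\beta_p|\le Bn,\qquad |\beta_h|\le\sqrt U\,\|h\|_2=\tilde O\big(\sqrt{n/H}\big).$$
In particular, $0\le p\le|\beta|=O(n)$. Hence, for every function $Z$ and every $t\ge0$,
$$\sup_{g\in\mathcal G}\ U\int p\,|Z|\,d\tilde\nu\le Bnt+O(nU)\int(|Z|-t)_+\,d\tilde\nu.\tag{5}$$

**Step 3: Nets.** Apply (5) with $Z=\langle\xi,v\rangle$, where $\xi$ is standard Gaussian, and $t=2\sqrt{\log U}$. Pointwise, $E(|Z|-t)_+\le U^{-2}$. Hence $E\sup_g\langle\xi,\beta_p\rangle=O(n\sqrt{\log n})$.

Since $|\beta_h|/\sqrt n$ is negligible, Sudakov's inequality gives, for each $\rho\ge\eta^4$, a nonrandom set $\mathcal G_\rho\subset\mathcal G$ with
$$\log|\mathcal G_\rho|=O(\rho^{-2}n\log n)$$
such that every $g\in\mathcal G$ has a neighbor $g'\in\mathcal G_\rho$ with $|\beta-\beta'|\le\rho\sqrt n$. Primes denote objects associated with $g'$.

**Step 4: Scores cannot be raised.** Take $\rho=\eta^4$. Each $g'\in\mathcal G_\rho$ satisfies $Ee^{g'_+(X)}\le2$. By Markov's inequality and a union bound, with probability at least $1-(2/e)^n$,
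$$\sum_ig'_+(x_i)\le\log|\mathcal G_\rho|+n=\tilde O(n)\qquad\text{for all }g'\in\mathcal G_\rho .$$
By (3) and (4),
$$E\sup_{|a|\le1}\sum_i|\langle a,v(x_i)\rangle|\le\tilde O(n/\sqrt U)+4\sqrt n\le5\sqrt n .$$
Consequently, uniformly over $\mathcal G$,
$$\sum_i\frac{g_+(x_i)}{Hw(x_i)}\le\tilde O(n/H)+\sum_i|\langle\beta-\beta',v(x_i)\rangle|=O_P(\eta^4n).$$
This proves (1).

**Step 5: Small kernel values do not contribute.** Let $k(x,y)=\langle v(x),v(y)\rangle\in[-1,1]$. With $\theta=\eta^2$, split it as
$$k_1=k\,\mathbf 1\{|k|>\theta\},\qquad k_0=k-k_1 .$$
Define the positive operator $\mathcal K$ and the remainder $e$ by
$$\mathcal Kp(x)=U\int|k_1(x,y)|\,p(y)\,d\tilde\nu(y),$$
$$e(x)=U\int k_0(x,y)\,p(y)\,d\tilde\nu(y)+\langle\beta_h,v(x)\rangle .$$
Step 2 gives $|\tilde g-e|\le\mathcal Kp$. By (4) and $|k_1|\le k^2/\theta$,
$$E\,\mathcal Kp(X)=\tilde O(n/U).\tag{6}$$
Also $E|\tilde g(X)|=\tilde O(\|p\|_1+\|h\|_2)$. Thus $E|e(X)|$ is negligible, uniformly over $\mathcal G$.

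Next put $Z(y)=\sum_i\epsilon_ik_0(x_i,y)$. Its summands are independent, centered and bounded by $\theta$. Their total variance is $\tilde O(n/U)\le\theta^2$. Bernstein's inequality gives $P(|Z(y)|>t)\le2e^{-t/\theta}$ for $t\ge6\theta$. At $t=\theta\log U$ we obtain $E(|Z(y)|-t)_+\le2\theta/U$. Since
$$\sum_i\epsilon_ie(x_i)=U\int pZ\,d\tilde\nu+\Big\langle\beta_h,\sum_i\epsilon_iv(x_i)\Big\rangle,$$
inequality (5) bounds the expected supremum of its absolute value by $O(n\theta\log U)+\tilde O(n/\sqrt H)$. By (3),
$$\sup_{g\in\mathcal G}\sum_i|e(x_i)|=O_P(\eta^{3/2}n).\tag{7}$$

**Step 6: Large kernel values rarely overlap.** Let $S(y)=\sum_i|k_1(x_i,y)|$, and let $N(y)$ be the number of nonzero terms in this sum. By (4), $N(y)$ is binomial with mean $\tilde O(n/U)$. Since $(S-1)_+^2\le N(N-1)$,
$$E\,\|(S-1)_+\|_2^2=\tilde O(n^2/U^2).$$

Now use the coarse net with $\rho=\eta^{-2}$, and let $g'$ be a neighbor of $g$. Put $\Delta=(p-p')_+$. Then $0\le\Delta\le p$. Also $\Delta\le|\tilde g-\tilde g'|$, so $\|\Delta\|_2\le\rho\sqrt{n/U}$. Therefore, uniformly over $\mathcal G$,
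$$\sum_i\mathcal K\Delta(x_i)=U\int\Delta S\,d\tilde\nu\le U\|p\|_1+U\|\Delta\|_2\,\|(S-1)_+\|_2\le U\|p\|_1+\tilde O_P\big(n\sqrt{n/U}\big).\tag{8}$$

It remains to control $p'$. For fixed $g'$, the variables $Y_i=\min\{\eta^2\mathcal Kp'(x_i),1\}$ are independent and satisfy $Ee^{Y_i}\le e^{2EY_i}$. Their means are negligible by (6). With probability at least $1-1/n$, simultaneously over the net,
$$\sum_iY_i\le2nEY_1+\log|\mathcal G_\rho|+\log n=O(\eta^{7/2}n).$$
That is,
$$\sum_i\min\{\mathcal Kp'(x_i),\eta^{-2}\}=O(\eta^{3/2}n).\tag{9}$$

Finally, $w\ge\eta$ and $p\le p'+\Delta$ imply
$$\frac{\min\{g_-,H/\eta\}}{Hw}\le\min\{\tilde g_+,\eta^{-2}\}\le|e|+\mathcal K\Delta+\min\{\mathcal Kp',\eta^{-2}\}.$$
Sum over the sample and apply (7)–(9). Since $H\|p\|_1=\int(g_--A)_+\,d\nu$, this proves (2). ∎

### A.4 Properties of the price function

**Lemma A.1.** We have $\kappa^3\sigma\le\Gamma(\ell)\le\sigma$. If $0\le\alpha=O(\eta)$, then $\Gamma((1\pm\alpha)\ell)=(1+o(1))\Gamma(\ell)$.

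*Proof.* The profile $s\equiv\sigma$ gives the upper bound. Since $P(T=\tau\mid X)\ge\kappa$, every profile satisfies
$$\kappa\int_0^{\bar\pi}s\le r_s\le\int_0^{\bar\pi}s.\tag{10}$$
For a feasible profile, Jensen's inequality gives $\int s\ge\bar\pi\sigma$. The lower bound follows from $\pi,\bar\pi\ge\kappa$.

For the second claim, let $y=\ell/\bar\pi=\psi(\sigma)\le\log n$. Then
$$\psi(\sigma)-\psi(2\sigma)=\log(1+e^{-\sigma})\ge\frac{1-e^{-y}}2\ge\frac{y}{2(1+y)}.$$
Put $\zeta=4\alpha(1+y)=o(1)$. If $\int\psi(s)\le(1+\alpha)\ell$, convexity shows that $s'=(1-\zeta)s+2\zeta\sigma$ satisfies
$$\int\psi(s')\le(1+\alpha)\ell-\frac{\zeta\ell}{2(1+y)}=(1-\alpha)\ell .$$
Since $r_{s'}\le r_s+2\zeta\sigma$,
$$\sqrt{\Gamma((1-\alpha)\ell)}\le\sqrt{\Gamma((1+\alpha)\ell)}+\sqrt{2\zeta\sigma}.$$
The claim follows from the monotonicity of $\Gamma$ and the first part. ∎

In the next two proofs, set $j=\lceil\eta n\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp
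$$\max_i|N_i-nF(T_i)|\le j,\qquad |K-n\bar\pi|\le j.\tag{11}$$

### A.5 Proof of Theorem 4.1 (Lower bound for every embedding)

By conditioning, we may take $f$ to be nonrandom. Let $V$ consist of the integrable functions in the span of $1$, $z^*$ and the coordinates of $f$.

Consider any $z=Wf+b$ with $\mathcal L(z)\le\varepsilon$. Since $\Gamma(\ell)\le\sigma$, we may assume $\mathcal E(z)\le nH/u$. Adding a constant to $z$ changes neither loss, so we normalize $g=z-z^*$ by $\int e^g\,d\mu=1$. Lemma 4.4 places $g$ in $\mathcal G$ for a constant $B$, and bounds the right side of (2) by $U\mathcal E(z)+\eta nH$. All probabilistic events below are the same for all such $z$.

**Step 1: The early scores are low.** Let $I=\{i:\delta_i=1,\ F(T_i)\le\eta\}$. Since $F$ is continuous, each subject belongs to $I$ with probability $\eta$. By Cauchy–Schwarz,
$$E\big[\mathbf 1\{1\in I\}/w(x_1)\big]\ge\eta^2\Big/\int w\,d\nu .$$
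Hoeffding's inequality then gives $\sum_{i\in I}1/w(x_i)\ge\eta^2n/2$ whp.

By (11), each $i\in I$ has event rank $k\le2j+1$. Hence
$$M_{2j+1}\le M_k\le\|z^*\|_\infty+g_+(x_i)+l_k .$$
Average over $I$ with weights $1/w(x_i)$ and use (1):
$$M_{2j+1}\le\|z^*\|_\infty+\frac{2(\eta^3nH+\varepsilon/\eta)}{\eta^2n}\le3\eta H .$$
Lemma 4.5 now gives, for every $i$,
$$g_-(x_i)\ge D_i-4\eta H,\qquad D_i=\sum_{2j<k\le N_i}\psi(l_k).\tag{12}$$

**Step 2: The truncation is inactive.** For $q\in[0,\bar\pi]$, let
$$\Omega(q)=E\big[\mathbf 1\{F(T)\ge q\}/w(X)\big],$$
and let $\hat\Omega(q)$ be its sample version. We have $\Omega(q)\ge\kappa\Omega(0)$ and $\Omega(0)\ge1/Ew(X)\ge\kappa/2$. The uniform deviation bound for threshold classes gives $\sup_q|\hat\Omega-\Omega|=O_P(\eta^{-1}n^{-1/2})$. Thus $\hat\Omega=(1+o_P(1))\Omega$ uniformly in $q$.

Subjects with $F(T_i)=\bar\pi$ almost surely outlast every event, so they share the largest value of $D_i$. If this value exceeded $H/\eta$, the left side of (2) would be at least $(H/\eta-4\eta H)\,n\hat\Omega(\bar\pi)$. This is impossible, because the right side is $O(nH)$. Hence $D_i\le H/\eta$ for all $i$.

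**Step 3: Passage to a gap profile.** Define $s(q)=\sigma$ for $q\le3j/n$, and
$$s(q)=\psi(l_k)\qquad\text{for }\ \frac{k+j-1}{n}<q\le\frac{k+j}{n},\quad 2j<k\le K .$$
By (11), this defines $s$ on all of $[0,\bar\pi]$. Moreover,
$$\int_0^{\bar\pi}\psi(s)\le\ell+\frac{3j}{n}\psi(\sigma)=(1+O(\eta))\ell,\qquad n\int_0^{F(T_i)}s\le3j\sigma+D_i .$$
Combining this with (2), (12) and Step 2 yields
$$U\mathcal E(z)\ge n^2\int_0^{\bar\pi}s\,\hat\Omega-8\eta nH\,\hat\Omega(0)-\eta nH.\tag{13}$$

By Lemma A.1, $(E\sqrt{\pi r_s})^2\ge(1-o(1))\Gamma(\ell)$. By (10), $\int s$ is then at least a constant multiple of $\sigma$. So $\int s\,\Omega$ is at least a constant multiple of $\sigma\Omega(0)$, and the two subtracted terms in (13) are an $O(\eta)$ fraction of the first term. Finally, Cauchy–Schwarz gives
$$\int_0^{\bar\pi}s\,\Omega=E\,\frac{r_s(X)}{w(X)}\ge\frac{(E\sqrt{\pi r_s})^2}{E[\pi w]}\ge(1-o(1))\,\Gamma(\ell).$$
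Here $s$ is held fixed in the expectations. Since $U/u\to1$, the theorem follows. ∎

### A.6 Proof of Theorem 4.2 (Attainment of the bound)

Let $\alpha=2\eta/\bar\pi$. By Lemma A.1, there is a nonrandom profile $s$ with
$$\int\psi(s)\le(1-\alpha)\ell,\qquad \big(E\sqrt{\pi r_s}\big)^2=(1+o(1))\Gamma(\ell).$$
By (10), both $\int s$ and $r_s$ are of order $\sigma$. Put
$$w=\frac{\sqrt{r_s/\pi}}{E\sqrt{\pi r_s}} .$$
This function lies between two positive constants. It satisfies $\int w\,d\nu=1$ and $E[r_s/w]=(E\sqrt{\pi r_s})^2$.

**Step 1: The embedding.** Divide the covariate space into $O(1/\eta)$ strata, on each of which $w$ varies by a factor of at most $1+\eta$. Let $u_0=(1-3\eta)u$. Since $\mu$ has no atoms, we can divide the strata into at most $u_0+O(1/\eta)$ *main cells* $\mathcal C$ with $\int_{\mathcal C}w\,d\nu\le1/u_0$. The main cell containing $x$ has $\nu$-mass at most $(1+\eta)/(u_0w(x))$.

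Also take $J=\lceil\log n\rceil$ partitions that are independent under $\mu$, each with $u_1=\lfloor\eta u/J\rfloor$ *backup cells* of equal probability. Let $f$ consist of $z^*$ and the indicators of all cells, padded with zeros to width $u$.

Call a cell private to $i$ if $x_i$ is the only training point in it. The expected number of subjects whose main cell is not private is $O(n^2/u)$. The probability that some subject has no private backup cell is at most $n(n/u_1)^J\to0$. Assign each subject a private cell $\mathcal C_i$, using the main cell whenever possible.

**Step 2: The training scores.** Work on the event (11). Put $s_k=\sigma$ for $k\le j$, and
$$s_k=n\int_{(k-j-1)/n}^{(k-j)/n}s\qquad\text{for }j<k\le K .$$
By Jensen's inequality, $\sum_k\psi(s_k)\le j\psi(\sigma)+(1-\alpha)\varepsilon$.

Let $m_k=-\sum_{k'<k}s_{k'}$. Give the $k$-th event the target score $m_k-\psi(s_k)$, and give a censored subject $i$ the target score $m_{N_i+1}-2\log n$. Denote these targets by $t_i$.

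The exponential of the $k$-th event's target is $e^{m_k}-e^{m_{k+1}}$. The events in its risk set therefore contribute at most $e^{m_k}$ to the risk-set sum. The censored subjects contribute at most $e^{m_{k+1}}/n$. Its loss is thus at most
$$\psi(s_k)+e^{-s_k}/n\le(1+1/n)\,\psi(s_k).$$
The total loss is at most $(1+1/n)\{1-\alpha+j/(n\bar\pi)\}\varepsilon\le\varepsilon$.

**Step 3: The test loss.** Let $d_i=z^*(x_i)+\|z^*\|_\infty-t_i\ge0$, and define
$$z=z^*-\sum_id_i\mathbf 1_{\mathcal C_i}.$$
Because the cells are private, $z(x_i)=t_i-\|z^*\|_\infty$. Hence $\mathcal L(z)\le\varepsilon$. Since $\phi(y)\le|y|$ for $y\le0$, Lemma 4.4 gives
$$\mathcal E(z)\le\sum_id_i\,\nu(\mathcal C_i).$$

By (11), $d_i\le d_i'+d_i''$ with nonnegative terms satisfying
$$d_i'=j\sigma+n\int_0^{F(T_i)}s=O(H),\qquad \sum_id_i''\le\varepsilon+O(n\log n).$$
Every cell has mass $\tilde O(1/u)$, so the terms $d_i''$ contribute $\tilde O(n/u)$. The terms $d_i'$ on backup cells contribute $O_P(n^2/u)\cdot\tilde O(H/u)$. Both contributions are $o_P(nH/u)$.

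By Chebyshev's inequality, the remaining terms contribute at most
$$\frac{1+\eta}{u_0}\sum_i\frac{d_i'}{w(x_i)}=(1+o_P(1))\,\frac{n^2}{u}\,E\frac{r_s(X)}{w(X)}=(1+o_P(1))\,\Gamma(\ell)\,\frac{n^2}{u}.$$
By Lemma A.1 this is of order $nH/u$, so it dominates the other contributions. ∎

### A.7 Proof of Corollary 4.3 (The lowest second descent)

For part 1, we have $\ell\to0$ and $\sigma\sim\log(1/\ell)$. The constant profile gives $\Gamma(\ell)\le\sigma\Gamma_0$. Conversely, Jensen's inequality and $\psi(y)\ge\log(1/y)$ show that every feasible profile satisfies
$$\int_0^qs\ge q\,\psi(\ell/q)\ge q\log(1/\ell)-1/e .$$
Since $E[F(T)\mid X]\ge\kappa^2$, it follows that $\Gamma(\ell)\ge(1-o(1))\Gamma_0\log(1/\ell)$.

Part 2 follows from Lemma A.1, because $\psi(y)$ is of order $e^{-y}$ for $y\ge1$.

For part 3, pad the embedding with zeros to width $\max\{u,\lceil n^{3/2}\rceil\}$. This leaves its price unchanged, and Theorem 4.1 and part 1 then apply. ∎

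### A.8 Proof of Proposition 4.7 (Absence of a quadratic barrier)

Take as features the $m$ coordinates of $z^\circ$ and the cell indicators of $J=\lceil\log n\rceil$ independent partitions, each with $\lfloor(u-m)/J\rfloor$ equiprobable cells. As in Appendix A.6, whp every subject has a private cell. Adding a vector to $z^\circ$ on that cell sets the subject's logits to any chosen values.

We use essentially the targets of Liu, Cai and Li, with $t=\log(mn/\varepsilon)$.

- **Nnet-Survival.** The logit is $t$ in the event interval and $-t$ elsewhere.
- **N-MTLR.** The cumulative logit is $t$ in the event interval, or in the last interval for a censored subject, and $0$ elsewhere.
- **PC-Hazard.** The logit is $\log(e^{1/\rho_i}-1)\in(0,1/\rho_i)$ in the event interval and $-t$ elsewhere. Here $\rho_i\in(0,1]$ is the fraction of that interval elapsed at the event.

In each case, every subject's loss is within $me^{-t}=\varepsilon/n$ of its infimum.

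The bounded density gives $P(\delta_i=1,\rho_i\le y)=O(y)$. Truncating $1/\rho_i$ at $n^2$ then shows that $\sum_i\delta_i/\rho_i=O_P(n\log n)$. The norms of the added vectors therefore sum to $O_P(nt)$. Each of the three losses is Lipschitz in the logits, with a constant depending only on $m$, and each cell has probability $O(\log n/u)$. The test loss thus increases by at most $O_P(nt\log n/u)$. ∎
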